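\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb F}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Df}{\operatorname{Diff}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\addto}{\mathrel{+}=}
\newcommand{\subfrom}{\mathrel{-}=}

\begin{document}
\title{Optimal Diffusion via Dirichlet Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dirichlet convolution has recently been proposed as an encryption primitive, with permutations inserted between successive convolutions to improve diffusion. We determine how many rounds this architecture needs.

Consider vectors of length $N\to\infty$ over a fixed prime field, and allow the keys and the permutations to be chosen freely. The least number of rounds after which every input coordinate affects a $1-o(1)$ fraction of the output is
\[
\frac{(\log\log N)^2}{2\log 2}+O(\log\log N).
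\]
The least number after which the branch number is linear in $N$ is twice this, with an error of the same order. That many rounds suffice for any fixed relative branch number below the Gilbert--Varshamov bound. Both lower bounds already apply to the weaker target $N^\eta$, for any fixed $\eta>0$. With independent uniformly random permutations, by contrast, at least $\log_2N-O(1)$ rounds are needed, whatever the keys.
\end{abstract}

\section{Introduction}

Encryption by Dirichlet convolution,
\[
\zeta=\kappa*\alpha,\qquad \zeta_n=\sum_{j\mid n}\kappa_j\alpha_{n/j}\quad(n\le N),
\]
was introduced by Sowa, Hassani Sangani, Bui, Harris and Norton~\cite{Sowa}. The operation mixes coordinates very unevenly. The first input coordinate can affect the whole ciphertext, whereas a coordinate beyond $N/2$ affects only itself. Repetition does not help, because two convolutions compose to one. In \cite[Sect.~7.3]{Sowa} a permutation is therefore placed between two convolutions as a second source of diffusion, and the number of stages is left to the designer.

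In this work we ask how many stages are needed when the permutations are chosen as well as possible. We use two standard measures of an invertible matrix $M$ over $\F_p$:
\[
\Df(M)=\min_j\wt(Me_j),\qquad
\Br(M)=\min_{x\ne0}\bigl(\wt(x)+\wt(Mx)\bigr),
\]
where $\wt$ is the Hamming weight. The first measures the effect of changing one input symbol. The second is the \emph{branch number}~\cite{DR}, the minimum distance of the code $\{(x,Mx)\}$. The prime $p$ is fixed, $N$ tends to infinity, and we put
\[
L=\log\log N,\qquad \tau=\frac{L^2}{2\log2}.
\]

Our first subject is full diffusion. An average row of a Dirichlet matrix has about $\log N$ admissible entries, which might suggest that $\log N/\log\log N$ rounds are required. Theorem~\ref{thm:diff} shows that the correct number is $\tau+O(L)$. The bottleneck is collecting information, since broadcasting it is cheap. If the information occupies a fraction $e^{-x}$ of the coordinates, one round can concentrate it by a further factor of about $2^{x/\log x}$, and essentially no more. This is the factor in Wigert's maximal order of the divisor function~\cite{Wigert}, with the inverse density in place of the size of the integer.

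Our second subject is the branch number, for which all cancellations between input symbols must be controlled. Theorem~\ref{thm:branch} shows that the threshold doubles to $2\tau+O(L)$. At this threshold one can come arbitrarily close to the Gilbert--Varshamov bound, which is the relative branch number of a uniformly random invertible matrix. The construction consists of two optimal collecting networks placed back to back.

We know of no earlier bounds for these networks. The problem of choosing permutations to minimize the number of rounds to full diffusion was studied for generalized Feistel ciphers by Suzaki and Minematsu~\cite{SM}. Circuits of two-wire gates without auxiliary storage have been studied for their depth~\cite{Brugiere}, their coding properties~\cite{BF} and their mixing~\cite{BJN}. In that model full diffusion requires logarithmic depth. G\'al, Hansen, Kouck\'y, Pudl\'ak and Viola~\cite{GHKPV} encode good codes in bounded depth, using unbounded fan-in, freely chosen wiring and fresh intermediate gates. Here every round is invertible, there is no spare storage, and the wiring is the divisibility relation.

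Several of our tools are borrowed. Detecting each range of weights separately comes from~\cite{GHKPV}, and the unique-neighbour argument is that of expander codes~\cite{SS}. Computing in registers with unknown contents goes back to Ben-Or and Cleve~\cite{BC}. The final amplification adapts arguments of Alon, Edmonds and Luby~\cite{AEL} and of Thommesen~\cite{Thommesen}.

Section~\ref{sec:round} proves the required divisor estimate, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:gates} builds gates out of convolutions. Sections~\ref{sec:funnel} and~\ref{sec:branch} contain the two constructions. Section~\ref{sec:practical} treats random keys and states the scope of the results. Random permutations are considered in the appendix.

\section{The Divisor Structure of a Round}\label{sec:round}

Logarithms are natural, $q$ denotes a prime, and $N$ is sufficiently large. Implied constants may depend on $p$ and on parameters declared to be fixed. We use the prime number theorem with relative error $O(1/\log x)$ and the Tur\'an--Kubilius inequality; see~\cite{Tenenbaum}. A \emph{primorial} is a product of the first few primes. By the prime number theorem, the largest primorial not exceeding $e^x$ has
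\begin{equation}\label{eq:primorial}
\frac{x}{\log x}+O\Bigl(\frac{x}{\log^2x}\Bigr)
\end{equation}
prime factors, the largest of which is $(1+o(1))x$.

\subsection{Networks and Their Cost}

A \emph{key} is a vector $\kappa\in\F_p^N$ with $\kappa_1\ne0$. We write $D_\kappa$ for the matrix of $z\mapsto\kappa*z$. Products and inverses of such matrices have the same form.

\begin{definition}
A \emph{$T$-round network} is a product
\[
M=P_TD_{\kappa^{(T)}}P_{T-1}\cdots P_1D_{\kappa^{(1)}}P_0,
\]
where the $P_t$ are $N\times N$ permutation matrices and the $\kappa^{(t)}$ are keys. The \emph{cost} of a matrix is the least number of rounds in such a representation.
\end{definition}

Cost is subadditive under products and is unchanged by inversion. Since permutations are free, we regard the coordinates as labelled \emph{wires}, which may be placed at arbitrary \emph{positions} $1,\ldots,N$ before each round. A \emph{register} is a set of wires.

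\subsection{Divisors Outside a Small Set}

The following estimate is uniform in $N$. It bounds the number of inputs to any position once a small set of positions has been discarded.

\begin{lemma}[Few Remaining Divisors]\label{lem:div}
There is an absolute constant $C$ with the following property. For every sufficiently large $x$ and every $N$, there is a set $E\subseteq\{1,\ldots,N\}$ with $|E|\le Ne^{-x}x^{-2}$ such that every $n\le N$ has at most
\[
\exp\Bigl(\frac{x\log2}{\log x}+\frac{Cx}{\log^2x}\Bigr)
\]
divisors outside $E$.
\end{lemma}

\begin{proof}
Put $\theta=\log2/\log x$ and
\[
g(r)=\prod_{q\mid r}(1-q^{-\theta})^{-1/\theta}.
\]
Then $(r/g(r))^\theta$ is Jordan's totient of order $\theta$, so that
\[
\sum_{r\mid n}\bigl(r/g(r)\bigr)^\theta=n^\theta.
\]
For $y\ge2$ let $E=\{r\le N:\ r/g(r)\le N/y\}$. By the identity, every $n\le N$ has at most $y^\theta$ divisors outside $E$.

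Expanding $g$ as a sum over squarefree divisors gives
\[
\sum_{r\le X}g(r)\le AX,\qquad A=\prod_q\Bigl(1+\frac{g(q)-1}{q}\Bigr).
\]
An element of $E\cap(X/2,X]$ has $g(r)>Xy/(2N)$, so there are at most $2AN/y$ such elements. Cover $(N/y,N]$ by dyadic intervals and count the smaller integers trivially. This yields
\begin{equation}\label{eq:E}
|E|\le\frac Ny\bigl(1+2A(1+\log_2y)\bigr).
\end{equation}

We claim that $\log A=O(x/\log x)$. For $q=x^a$ we have $g(q)=x^{\varphi(a)}$, where
\[
\varphi(a)=-\log_2(1-2^{-a}),\qquad \varphi(1)=1,\qquad \varphi'(a)=-\frac1{2^a-1}.
\]
There are four ranges.
\begin{itemize}
\item For $q\le\sqrt x$, we have $\log g(q)\le\log g(2)=O(\log^2x)$. These primes contribute $O(\sqrt x\log^2x)$ to $\log A$.
\item For $\sqrt x<q\le x$, the bound $|\varphi'|\le3$ gives $g(q)\le x(x/q)^3$. The contribution is at most $\sum_{q\le x}\log\bigl(2(x/q)^4\bigr)=O(x/\log x)$.
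\item For $x<q\le x^2$, the bound $\varphi'\le-1/3$ gives $g(q)\le x(x/q)^{1/3}$. The contribution is at most $\sum_{q>x}(x/q)^{4/3}=O(x/\log x)$.
\item For $q>x^2$, we have $g(q)\le\sqrt x$ and $\log g(q)\le2q^{-\theta}/\theta$. Since $g-1\le g\log g$, the contribution is at most $2\sqrt x\,\theta^{-1}\sum_qq^{-1-\theta}=O(\sqrt x\log^2x)$.
\end{itemize}
This proves the claim. Now take $\log y=x+C'x/\log x$ with $C'$ a large constant. Then \eqref{eq:E} gives the bound on $|E|$, and $y^\theta$ has the stated size.
\qed
\end{proof}

\section{Limits on Diffusion}\label{sec:lower}

We say that an input \emph{reaches} a wire if the two are joined by a path that, in each round, passes from a position $r$ to a multiple of $r$, possibly $r$ itself. This relation does not depend on the keys. The column $Me_j$ is supported on the outputs reached by input $j$.

\begin{proposition}[Slow Propagation]\label{prop:cone}
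For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, in every $T$-round network, all but $\varepsilon N$ of the inputs reach at most
\[
\exp\bigl(C_\varepsilon e^{\sqrt{2T\log2}}\bigr)
\]
outputs.
\end{proposition}

\begin{proof}
Put $\lambda=\log2$. Let $x_0$ be large in terms of $\varepsilon$, and define
\[
x_{t+1}=x_t+\frac{\lambda x_t}{\log x_t}+\frac{Cx_t}{\log^2x_t}.
\]
We construct sets of inputs $S_0\supseteq S_1\supseteq\cdots$ such that, after $t$ rounds, each wire is reached by at most $e^{x_t}$ members of $S_t$. Let $S_0$ contain all inputs. Given $S_t$, take the set $E$ of Lemma~\ref{lem:div} for $x=x_t$, and delete the inputs reaching a wire that is placed in $E$ in round $t+1$. At most $e^{x_t}|E|\le N/x_t^2$ inputs are deleted. By the lemma, each wire is then reached by at most $e^{x_{t+1}}$ survivors.

Since $x_{t+1}\ge x_t+1$, at most $\varepsilon N/2$ inputs are deleted altogether. There are at most $Ne^{x_T}$ pairs consisting of a member of $S_T$ and an output that it reaches. Hence all but $\varepsilon N/2$ members of $S_T$ reach at most $2e^{x_T}/\varepsilon$ outputs.

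It remains to estimate $u_t=\log x_t$. Its increments are at most $\lambda/u_t+C/u_t^2\le1$. With $K=1+2C/\lambda$ and $u_0\ge K$, we obtain
\[
(u_{t+1}-K/2)^2-(u_t-K/2)^2
\le\Bigl(\frac\lambda{u_t}+\frac C{u_t^2}\Bigr)(2u_t-K+1)\le2\lambda.
\]
Thus $u_T\le\sqrt{2\lambda T}+O_\varepsilon(1)$.
\qed
\end{proof}

\begin{corollary}[Lower Bounds]\label{cor:lower}
Every $T$-round network $M$ satisfies
\[
\Df(M)\le\exp\bigl(O(e^{\sqrt{2T\log2}})\bigr),\qquad
\Br(M)\le\exp\bigl(O(e^{\sqrt{T\log2}})\bigr),
\]
with absolute implied constants. For fixed $\eta>0$, therefore, $\Df(M)\ge N^\eta$ requires $T\ge\tau-O(L)$, and $\Br(M)\ge N^\eta$ requires $T\ge2\tau-O(L)$.
\end{corollary}

\begin{proof}
The first bound is immediate. For the second, write $M=M_2M_1$, where each factor has at most $\lceil T/2\rceil$ rounds. Apply Proposition~\ref{prop:cone} with $\varepsilon=1/3$ to $M_2$ and to $M_1^{-1}$. Some index $j$ is exceptional for neither. Then $x=M_1^{-1}e_j$ and $Mx=M_2e_j$ both have weight $\exp\bigl(O(e^{\sqrt{T\log2}})\bigr)$. Taking logarithms twice gives the last assertion.
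\qed
\end{proof}

\begin{remark}
The proof uses only paths. The bounds therefore remain valid, for differences of inputs and outputs, if arbitrary bijections of $\F_p$ are applied to individual wires between rounds.
\end{remark}

\section{Dirichlet Convolution as a Circuit Primitive}\label{sec:gates}

A convolution acts on all positions at once. We now show how to act on selected wires while leaving all the others unchanged. Auxiliary wires are borrowed with arbitrary contents and then restored.

\subsection{Elementary Additions}

\begin{lemma}[Disjoint Additions]\label{lem:match}
Any family of operations $z_j\addto c\,z_i$ on disjoint pairs of wires, with arbitrary coefficients $c\in\F_p$, has cost $O(1)$. Consequently, so does any block diagonal matrix whose blocks have bounded size and determinant one.
\end{lemma}

\begin{proof}
Let $D$ have key $e_1+e_2$. For odd $r\in(N/4,N/2]$, the positions $r,2r$ form a diagonal block of $D$, acting by $(a,b)\mapsto(a,a+b)$. Each odd position $s>N/2$ forms a trivial block. Choose up to $N/10$ disjoint triples $(r,2r,s)$.

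If $P$ exchanges $2r$ and $s$ in every chosen triple, then $PD^{-1}PD$ acts on these triples by
\[
(a,b,c)\longmapsto(a,\,b+a,\,c-a).
\]
If instead $P$ exchanges $r$ and $s$, the action is
\[
(a,b,c)\longmapsto(a,\,b+a-c,\,c).
\]
In both cases all other positions are unchanged.

Given a pair of wires $i,j$, borrow three wires $u,u',u''$. Let $G$ perform $z_u\addto z_i$ and $z_{u'}\subfrom z_i$, and let $H$ perform $z_j\addto z_u-z_{u''}$. The sequence $H^{-1},G,H,G^{-1}$ has the sole effect $z_j\addto z_i$. Up to $N/10$ pairs can be treated simultaneously, so six batches suffice. Other coefficients are obtained by at most $p-1$ repetitions.

The last assertion follows because a matrix of bounded size and determinant one is a product of boundedly many elementary additions.
\qed
\end{proof}

\subsection{Fan-In and Fan-Out}

A \emph{fan-in gate} of size $m$ adds $m$ distinct wires to another wire. A \emph{fan-out gate} of size $m$ adds one wire to $m$ other wires. A \emph{layer} is a family of gates of one kind on disjoint sets of wires. Its \emph{total size} is the sum of their sizes. Put $\Lambda=(\log N)^6$.

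\begin{lemma}[Cost of a Layer]\label{lem:gates}
Fix $K\ge1$.
\begin{enumerate}
\item[(a)] A layer of gates of size at most $m$ has cost $O(\log 2m)$.
\item[(b)] If $\Lambda\le Y\le N$, a fan-out layer with gate sizes at most $Y^K$ and total size at most $N/Y$ has cost $O(1)$.
\item[(c)] Suppose a fan-in layer is the union of at most $KL$ sublayers, the $i$th having gate sizes at most $Y_i^K$ and total size at most $N/Y_i$, where $2\le Y_i\le N$. Then its cost is $O(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A fan-in gate of size at most $a^h$ can be evaluated along an $a$-ary tree. Split the summands into groups of at most $a$, add the other members of each group to one member, and continue with those members. After $h$ layers, add the result to the target and undo the $h$ layers. This uses $2h+1$ layers or inverse layers, with gates of size less than $a$. None has larger total size than the original gate. Transposition gives the same statement for fan-out. Taking $a=2$ and applying Lemma~\ref{lem:match} proves (a).

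For (b), put $a=\lfloor Y^{1/3}\rfloor$. By the tree decomposition we may assume that the gates have size at most $a$. The interval $(a,N/a]$ contains at least $N/(2a\log N)\ge2N/Y$ primes. Assign two of them, $q$ and $q'$, to each gate, using no prime twice. Place the source at $q'$ and borrowed wires $u_1,\ldots,u_a$ at $q,2q,\ldots,aq$. All these positions are distinct, and only $o(N)$ wires are involved.

Let $D$ have key $e_1+\cdots+e_a$. Row $q'$ of $D$, and hence of $D^{-1}$, is $e_{q'}^{\mathsf T}$. Therefore
\[
D\Bigl(I+\sum e_qe_{q'}^{\mathsf T}\Bigr)D^{-1}=I+\sum(De_q)e_{q'}^{\mathsf T},
\]
where the sums run over the gates. This matrix has cost $O(1)$ and adds each source to its borrowed wires. To reach the actual targets, subtract $u_i$ from the $i$th target, apply the matrix, add $u_i$ to the $i$th target, and undo the matrix.

For (c), the sublayers with $Y_i<\Lambda$ are treated together by (a). For each other sublayer, let $Q_i$ be the largest primorial not exceeding $Y_i^{1/3}$, and let $a_i$ be its number of divisors. By \eqref{eq:primorial}, $\log a_i\gg(\log Y_i)/L$. The tree decomposition thus reduces the task to $O(L)$ layers in which the gates of sublayer $i$ have size at most $a_i$. We show that each has cost $O(1)$.

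Assign distinct primes $q\in(\log N,N/Q_i]$ to the gates, proceeding in decreasing order of $Y_i$. This is possible because, up to sublayer $i$, at most $KLN/Y_i$ primes are needed and at least $N/(2Y_i^{1/3}\log N)$ are available. Place borrowed wires at the positions $dq$ with $d\mid Q_i$, and place the target at an unused position $t>N/2$. Again only $o(N)$ wires are involved.

Let the key of $D$ be the indicator of the integers with no prime factor above $\log N$. Then $De_t=e_t$, and
\[
D^{-1}\Bigl(I+\sum e_te_{Q_iq}^{\mathsf T}\Bigr)D=I+\sum e_t\sum_{d\mid Q_i}e_{dq}^{\mathsf T}.
\]
This adds the borrowed wires of each gate to its target. Apply its inverse, add the actual summands to distinct borrowed wires, apply the matrix, and subtract the summands again.
\qed
\end{proof}

\section{Optimal Full Diffusion}\label{sec:funnel}

The gates above lose a constant factor, which we cannot afford in the main term. The principal part of the construction therefore spends exactly one round on each collecting step, and allows some wires to be disturbed.

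\subsection{The Funnel}

\begin{proposition}[Funnel]\label{prop:funnel}
There are a matrix $\Phi$ of cost at most $\tau+O(L)$, registers $R_0\supset R_1\supset\cdots\supset R_S$ with $|R_S|=1$, and successively coarser partitions of all the wires into \emph{level-$s$ classes}, $0\le s\le S$, as follows. Each level-$s$ class contains exactly one wire of $R_s$, called its \emph{leader}. Writing $h_s=|R_0|/|R_s|$, we have:
\begin{enumerate}
\item[(i)] $|R_0|>N/2$, $h_1=2$, and $h_s\le h_{s-1}^2$ for $s\ge2$. Each level-$s$ class has at most $2h_s$ wires.
\item[(ii)] Uniformly in $j$, the vector $\Phi e_j$ has weight $o(N)$ and has value $1$ on $R_S$.
\item[(iii)] Let $1\le s<s'\le S$. Suppose that $i$ is the only wire in its level-$s'$ class on which $v$ is nonzero, and that the leader $u$ of its level-$s$ class is not in $R_{s'}$. Then $(\Phi v)_u\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
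Let $|R_0|$ be the largest power of two not exceeding $N$. Add each remaining wire to a different wire of $R_0$. This defines the level-$0$ classes, of size one or two.

Step $s\ge1$ divides $R_{s-1}$ into groups of size $2^{\omega_s}$ and places the sum of each group on one of its members. These members form $R_s$, and the classes are merged accordingly. Thus, after step $s$, each leader holds the sum of the inputs in its class.

\paragraph{Step 1. The binary phase.}
While $h_{s-1}<(\log N)^4$, take $\omega_s=1$ and use Lemma~\ref{lem:match}. This costs $O(L)$ rounds in total. Let $R^*$ be the last register obtained, so that $|R^*|\le N/(\log N)^4$.

\paragraph{Step 2. The convolution phase.}
Call a position \emph{active} if it has exactly one prime factor above $\log N$, counted with multiplicity, and \emph{protected} otherwise. By the Tur\'an--Kubilius inequality, $o(N)$ positions are active. All keys in this phase have $\kappa_1=1$ and are supported on integers with no prime factor above $\log N$. Their matrices are block diagonal with respect to the active and protected positions.

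Fill the protected positions with wires outside $R^*$, including all of $R_1\setminus R^*$, and leave these wires in place throughout the phase. This is possible because $|R_1|\le N/2$ and there are more than $|R^*|$ active positions.

At step $s$, let $\omega_s$ be the largest integer such that $2^{\omega_s}\le|R_{s-1}|$ and the product $Q$ of the first $\omega_s$ primes satisfies
\[
Q\le\min\bigl\{h_{s-1}/(\log N)^2,\ \sqrt N\bigr\}.
\]
The interval $(\log N,N/Q]$ contains at least $N/(2Q\log N)\ge|R_{s-1}|$ primes. Give each group its own prime $q$ from this interval. Place the group at the positions $dq$ with $d\mid Q$, with its leader at $Qq$. Park the wires of $R^*\setminus R_{s-1}$ at prime positions in $(N/2,N]$.

Apply one round whose key is the indicator of the divisors of $Q$. The parked wires are unchanged, and each group is transformed by
\begin{equation}\label{eq:cube}
z_{dq}\longmapsto\sum_{d'\mid d}z_{d'q}.
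\end{equation}
In particular, the leader receives the sum of its group.

When $|R_s|=1$, park all of $R^*$ at prime positions above $N/2$. Apply one further round, whose key is the inverse of the product of the keys of this phase. This restores the protected wires and does not change $R^*$.

\paragraph{Step 3. The number of rounds.}
Put $x_s=\log\bigl(h_s/(\log N)^2\bigr)$ and $u_s=\log x_s$. In the convolution phase, as long as $x_s\le\frac12\log N$, the constraint $2^{\omega_{s+1}}\le|R_s|$ is not binding. Hence \eqref{eq:primorial} gives
\[
u_{s+1}-u_s\ge\frac{\log2}{u_s}-O(u_s^{-2}).
\]
For a large constant $K$, the quantity $u_s^2+Ku_s$ therefore increases by at least $2\log2$ at each such step. Since $u_s\le L$, there are at most $\tau+O(L)$ of them. Every later step except the last increases $\log h_s$ by $\gg(\log N)/L$, so there are $O(L)$ later steps.

\paragraph{Step 4. The stated properties.}
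Property (i) follows from $2^{\omega_s}\le h_{s-1}$ for $s\ge2$. For (ii), the input $e_j$ gains at most one nonzero coordinate in each binary step, and the convolution phase changes only the $o(N)$ unprotected wires.

For (iii), choose $r\in(s,s']$ with $u\in R_{r-1}\setminus R_r$. Before step $r$, the wire $u$ holds $v_i$ and the rest of its group holds zero. Neither a binary step nor \eqref{eq:cube} changes the value of $u$ in this situation. Afterwards $u$ is untouched, parked, or protected and restored.
\qed
\end{proof}

\subsection{The Diffusion Threshold}

\begin{theorem}[Full Diffusion]\label{thm:diff}
Fix a prime $p$. There are networks $M$ with $\tau+O(L)$ rounds and $\Df(M)\ge(1-o(1))N$. For fixed $\eta>0$, every network with $\Df(M)\ge N^\eta$ has at least $\tau-O(L)$ rounds.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. For the construction, apply $\Phi$ and place the final leader at position $1$. If $D$ has the all-ones key, then
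\[
D(I+e_2e_1^{\mathsf T})D^{-1}=I+(De_2)e_1^{\mathsf T}
\]
has cost $O(1)$ and adds position $1$ to every even position. Two applications, with different wires at the even positions, add the leader exactly once to all but at most one of the other wires. Proposition~\ref{prop:funnel}(ii) completes the proof.
\qed
\end{proof}

\section{Optimal Branch Number}\label{sec:branch}

For a general input, sums in the funnel may cancel. We first extend the funnel so that any sparse input with enough surviving coordinates produces a heavy output. We then join two copies so that each sparse intermediate state survives in at least one direction.

\subsection{Detection of Sparse Vectors}

Let $B_0$ be a large constant and put $B_{k+1}=B_k^{20/19}$. We use the $O(L)$ \emph{scales} $k\ge0$ for which $B_k^{19}\le N$. The intervals
\begin{equation}\label{eq:scales}
\bigl(N/B_k^{20},\ N/B_k^{19}\bigr]
\end{equation}
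cover $[1,N/B_0^{19}]$. By Proposition~\ref{prop:funnel}(i), we may choose levels $s(k)<s'(k)$ with
\begin{equation}\label{eq:levels}
B_k^4\le h_{s(k)}<B_k^8,\qquad B_k^9\le h_{s'(k)}<B_k^{18}.
\end{equation}

\begin{definition}
A vector $v$ is \emph{detected at scale $k$} if $\wt(v)\le N/B_k^{19}$ and $\Phi v$ has at least $N/(4B_k^{20})$ nonzero coordinates in $R_{s(k)}$.
\end{definition}

\begin{lemma}[Detected Vectors Become Heavy]\label{lem:detect}
If the constant $B_0$ is sufficiently large, there is a matrix $\Psi$ of cost at most $\tau+O(L)$ such that
\[
\wt(\Psi v)\ge N/(80B_0^{18})
\]
for every $v$ that is detected at some scale.
\end{lemma}

\begin{proof}
Let $m_k$ be the largest power of two not exceeding $N/B_k^{18}$. For each scale choose a register $Z_k$ of $m_k$ wires. For each wire of $Z_k$ choose $\lceil B_k^{16}\rceil$ further wires, called its \emph{slots}. Scale $k$ has at most $2N/B_k^2$ slots. For large $B_0$, all these wires can be chosen distinct and outside $R_1$.

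The matrix $\Psi$ consists of $\Phi$ followed by three operations.
\begin{enumerate}
\item Every slot of scale $k$ independently chooses a uniform wire of $R_{s(k)}$ and tosses a fair coin. On heads, the chosen wire is added to the slot.
\item Every wire of every $Z_k$ receives the sum of its slots.
\item For $k$ decreasing to $1$, the register $Z_{k-1}$ is split into $m_k$ equal parts, and each wire of $Z_k$ is added to all wires of its own part.
\end{enumerate}

We first bound the cost. Since $|R_{s(k)}|\ge N/(2B_k^8)$, the number of slots of scale $k$ choosing a given wire is binomial with mean at most $4B_k^6$. With probability $1-o(1)$, none of these numbers exceeds $(B_k\log N)^7$. In that event, operation~1 costs $O(1)$ for each scale with $B_k\ge\Lambda$, by Lemma~\ref{lem:gates}(b). The remaining scales form a single layer, after gates with a common source are merged, and cost $O(L)$ by Lemma~\ref{lem:gates}(a).

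Operation~2 costs $O(L)$ by Lemma~\ref{lem:gates}(c), with $Y_k=B_k$. The $k$th layer of operation~3 has gate sizes at most $2B_k^{18}$ and total size at most $N/B_k$. It costs $O(1)$ if $B_k\ge\Lambda$, and $O(\log B_k)$ otherwise. As $\log B_k$ grows geometrically, these costs also sum to $O(L)$.

Now fix a vector $v$ detected at scale $k$, write $B=B_k$, and condition on the choices at all other scales. The register $Z_0$ splits into $m_k$ equal parts, one for each wire of $Z_k$. The final content of part $j$ is
\[
g_j+\xi_j(1,\ldots,1),
\]
where $g_j$ is fixed and $\xi_j$ is the sum of the values added to the slots of the $j$th wire of $Z_k$. The $\xi_j$ are independent.

A fraction at least $1/(4B^{16})$ of the wires of $R_{s(k)}$ are nonzero. With probability at least $1-e^{-1/4}>1/5$, some slot contributing to $\xi_j$ chooses one of them. Because of that slot's coin, $\xi_j$ takes no value with probability greater than $9/10$. At most one value of $\xi_j$ makes more than half of part $j$ vanish. Thus the parts are independently at least half nonzero, each with probability at least $1/10$. By Chernoff's bound,
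\[
\Pr\bigl(\wt(\Psi v)<m_0/40\bigr)\le e^{-m_k/80}.
\]

Put $W=N/B^{19}\ge1$. Then $m_k\ge BW/2$, and there are at most $(epB^{19})^W$ vectors of weight at most $W$. For large $B_0$, the probability of failure for some vector detected at scale $k$ is at most $e^{-B_k/200}$. The sum over $k$ is less than $1/2$. Some choice therefore has both the required cost and the required weights, since $m_0\ge N/(2B_0^{18})$.
\qed
\end{proof}

\subsection{Two Funnels Back to Back}

We repeatedly use the fact that, for $b\ge2$, a uniform element of $SL_b(\F_p)$ maps any given nonzero vector to a uniform nonzero vector.

\begin{proposition}[Linear Branch Number]\label{prop:linear}
There are a constant $\beta=\beta(p)>0$ and a matrix $M_0$ of cost at most $2\tau+O(L)$ with $\Br(M_0)\ge\beta N$.
\end{proposition}

\begin{proof}
For every $b$ above some constant $b_0$, there is a matrix in $SL_b(\F_p)$ that has branch number at least $200$ and maps the all-ones vector to a nonconstant vector. Indeed, only polynomially many input--output pairs must be excluded, and each has probability at most $1/(p^b-1)$. Let $U$ be an $N\times N$ block diagonal matrix made of such blocks, with sizes in $[b_0,2b_0)$. Its cost is $O(1)$.

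Choose $B_0$ large in terms of $p$ and $b_0$, and fix $\Psi$ as in Lemma~\ref{lem:detect}. For independent uniform permutation matrices $P,P'$, put
\[
M_0=\Psi P'UP^{-1}\Psi^{-1}.
\]
The nonzero pairs $(x,M_0x)$ are exactly the pairs
\[
(\Psi Pu,\ \Psi P'Uu),\qquad u\ne0.
\]
Write $w(u)=\wt(u)+\wt(Uu)$ and $\rho=B_0^{-19}$.

\paragraph{Step 1. Sparse intermediate states.}
We show that, with probability at least $2/3$, for every nonzero $u$ with $w(u)\le\rho N$ one of $Pu$ and $P'Uu$ is detected.

Fix $w$ in the interval \eqref{eq:scales} of scale $k$, and write $B=B_k$, $s=s(k)$, $s'=s'(k)$. A vector $u$ with $w(u)=w$ is nonzero on at most $w/200$ blocks. The number of such vectors is therefore at most
\begin{equation}\label{eq:count}
\bigl(200e\,p^{2b_0}B^{20}\bigr)^{w/200}.
\end{equation}

One of $u$ and $Uu$ has weight $w'\ge w/2$. After permutation, its support is a uniform set of $w'$ wires, which we expose one at a time. Call an exposed wire \emph{bad} if the leader of its level-$s$ class belongs to $R_{s'}$, or if its level-$s'$ class contains a previously exposed wire. By \eqref{eq:levels}, the first condition holds for at most $2h_s|R_{s'}|\le2N/B$ wires. The second holds for at most $2B^{18}w'\le2N/B$ wires. Each exposure is thus bad with conditional probability at most $5/B$. The probability of at least $w'/4$ bad exposures is at most
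\begin{equation}\label{eq:bad}
2^{w'}(5/B)^{w'/4}\le(80/B)^{w/8}.
\end{equation}

Otherwise, more than $w'/2$ exposed wires are neither bad nor in the same level-$s'$ class as another exposed wire, since each bad wire spoils at most one earlier wire that is not bad. By Proposition~\ref{prop:funnel}(iii), they give distinct nonzero outputs in $R_s$. Their number exceeds $w/4>N/(4B^{20})$, so the permuted vector is detected.

The product of \eqref{eq:count} and \eqref{eq:bad} is $\bigl(O(B^{-1/40})\bigr)^w$, which is at most $4^{-w}$ for large $B_0$. Summing over $w$ proves the assertion. By Lemma~\ref{lem:detect}, each of the corresponding pairs $(x,M_0x)$ has weight at least $N/(80B_0^{18})$.

\paragraph{Step 2. Dense intermediate states.}
Let $\delta(v)$ be the Hamming distance from $v$ to the nearest constant vector, and put $\rho'=\rho/(4b_0)$. We claim that
\begin{equation}\label{eq:dense}
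w(u)>\rho N\quad\Longrightarrow\quad\max\{\delta(u),\delta(Uu)\}\ge\rho'N.
\end{equation}
Suppose that $\delta(u)<\rho'N$. If the nearest constant were zero, then $w(u)\le(1+2b_0)\rho'N\le\rho N$. So it is nonzero, and $u$ equals that constant on at least $N/(2b_0)-\rho'N\ge\rho'N$ whole blocks. On each of these $Uu$ is nonconstant, which proves \eqref{eq:dense}.

A vector $v$ has at least $2^{\delta(v)}$ distinct rearrangements. Indeed, if its symbols have multiplicities $n_1\ge n_2\ge\cdots$, the multinomial coefficient is at least $\prod_{i\ge2}\binom{2n_i}{n_i}\ge2^{N-n_1}$.

Fix $x,y$ and put $v=\Psi^{-1}x$, $v'=\Psi^{-1}y$. Suppose that $\wt(v)+\wt(v')>\rho N$. The equation $M_0x=y$ is equivalent to $UP^{-1}v=P'^{-1}v'$. By \eqref{eq:dense}, it is impossible unless one of $\delta(v),\delta(v')$ is at least $\rho'N$. In that case, conditioning on the permutation on the other side shows that it has probability at most $2^{-\rho'N}$.

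There are at most $(ep/\beta)^{2\beta N}$ pairs $x,y$ with both weights at most $\beta N$. For a sufficiently small constant $\beta\le1/(80B_0^{18})$, the probability that any of them arises from a dense intermediate state is $o(1)$. Together with Step~1, this proves the proposition.
\qed
\end{proof}

\subsection{Amplification to the Gilbert--Varshamov Bound}

Let
\[
H_p(\gamma)=\gamma\log_p(p-1)-\gamma\log_p\gamma-(1-\gamma)\log_p(1-\gamma),
\]
and let $\gamma_p\in(0,1-1/p)$ be the solution of $H_p(\gamma_p)=1/2$. This is the Gilbert--Varshamov relative distance at rate $1/2$. The next lemma applies the methods of \cite{AEL,Thommesen} to the two sides of an invertible matrix.

\begin{lemma}[Amplification]\label{lem:amp}
Fix $\beta>0$ and $0<\gamma<\gamma_p$. If $M_0$ is invertible and $\Br(M_0)\ge\beta N$, there are matrices $G,G'$ of cost $O(1)$ with $\Br(G'M_0G^{-1})\ge2\gamma N$.
\end{lemma}

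\begin{proof}
Choose $\varepsilon>0$ with $2H_p(\gamma)<1-4\varepsilon$, and put $\nu=\varepsilon\beta/12$. Let $b$ be a large constant and $n=\lfloor N/b\rfloor$.

We use a standard consequence of the expander mixing lemma, applied to powers of bounded-degree expanders~\cite{HLW}. For arbitrarily large fixed $b$ and all large $n$, there is a $b$-regular bipartite multigraph with $n$ vertices on each side, such that for every set $S$ of right vertices, all but $\nu n$ left vertices send at most $(|S|/n+\varepsilon)b$ edges into $S$.

Identify $nb$ of the wires with its edges. The left vertices partition these wires into \emph{inner blocks}, and the right vertices partition them into \emph{outer blocks}. Fewer than $b$ wires are left over. We use these partitions on both halves of the code $\{(x,M_0x)\}$, which thus has $2n$ blocks of each kind.

\paragraph{Step 1. Mixing the inner blocks.}
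Apply independent uniform elements of $SL_b(\F_p)$ to the $2n$ inner blocks. We claim that, with positive probability, every nonzero word of the resulting code is nonzero on more than $(1-3\varepsilon)n$ outer blocks.

Fix sets of $fn$ and $f'n$ outer blocks in the two halves, with $f+f'\le1-3\varepsilon$. Fix also the sets of inner blocks on which an original word is nonzero. Let their sizes be $\sigma n$ and $\sigma'n$, where by symmetry $\sigma\ge\sigma'$. Either half determines the word, so there are at most $p^{\sigma'nb+b}$ such words. If one of them is nonzero, the hypothesis gives $\sigma\ge\beta/3$.

Put $a=1-f-\varepsilon$ and $a'=1-f'-\varepsilon$. By the property of the graph, a given word is mapped to one that vanishes on all unchosen outer blocks with probability at most
\[
p^{-nb\,[a(\sigma-\nu)+a'(\sigma'-\nu)]}.
\]
Since $a+a'\ge1+\varepsilon$ and $a\ge2\varepsilon$, we have $a\sigma+a'\sigma'\ge\sigma'+\varepsilon\sigma$. Summing over the at most $2^{4n}$ choices of sets bounds the failure probability by
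\[
2^{4n}p^{\,b-nb(\varepsilon\beta/3-2\nu)}=2^{4n}p^{\,b-nb\varepsilon\beta/6}.
\]
This tends to zero if $b$ is large. Fix a successful choice.

\paragraph{Step 2. Mixing the outer blocks.}
Put $t_0=\lfloor(1-3\varepsilon)n\rfloor$. Consider the words whose nonzero outer blocks are exactly a given set of $t>t_0$ blocks. By Step~1, such a word is determined by its restriction to any $t-t_0$ of them. So there are at most $p^{(t-t_0)b}$ such words.

Apply independent uniform elements of $SL_b(\F_p)$ to the outer blocks. Each of these words takes any prescribed value with probability at most $(p^b-1)^{-t}\le2^{2n}p^{-tb}$. There are at most $p^{2NH_p(\gamma)}$ vectors of length $2N$ and weight at most $2\gamma N$. The expected number of nonzero words of such weight is therefore at most
\[
2^{4n}p^{-t_0b+(1-4\varepsilon)N}\le2^{4n}p^{\,2b-\varepsilon N}=o(1),
\]
again for large $b$.

Let $G$ and $G'$ be the resulting maps on the two halves. They have cost $O(1)$ by Lemma~\ref{lem:match}, and the final code is the graph of $G'M_0G^{-1}$.
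\qed
\end{proof}

\begin{theorem}[Branch Number]\label{thm:branch}
Fix a prime $p$ and $0<\gamma<\gamma_p$. There are networks $M$ with $2\tau+O(L)$ rounds and $\Br(M)\ge2\gamma N$. For fixed $\eta>0$, every network with $\Br(M)\ge N^\eta$ has at least $2\tau-O(L)$ rounds.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:linear}, Lemma~\ref{lem:amp} and Corollary~\ref{cor:lower}.
\qed
\end{proof}

\begin{example}
For the field $\F_{257}$ used for images in \cite{Sowa}, one has $\gamma_{257}>0.38$. For large $N$, branch number $0.76N$ is thus attained in $L^2/\log2+O(L)$ rounds. Branch number $N^{0.01}$ already requires this many rounds, up to the error term.
\end{example}

\section{Practical Considerations}\label{sec:practical}

\subsection{Random Keys}

The constructions use special keys, many of whose coefficients vanish. Over sufficiently large fields, only the permutations need to be designed.

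\begin{corollary}[Random Keys over Large Fields]
Fix $\varepsilon\in(0,1)$. For every large $N$ there are permutations $P_0,\ldots,P_T$, with $T=2\tau+O_\varepsilon(L)$, having the following property. With independent uniform keys over $\F_\ell$, the network has branch number at least $(1-\varepsilon)N$ with probability tending to one as the prime $\ell$ tends to infinity, $N$ being fixed.
\end{corollary}

\begin{proof}
Since $\gamma_p\to1/2$ as $p\to\infty$, we may fix $p$ with $2\gamma_p>1-\varepsilon$ and take the permutations from Theorem~\ref{thm:branch}. The desired bound says that, whenever $I\ne\emptyset$ and $|I|+|J|<(1-\varepsilon)N$, the submatrix with columns in $I$ and rows outside $J$ has rank $|I|$. For each such pair, select a maximal minor that is nonzero for the keys over $\F_p$.

The product of these minors is a nonzero integer polynomial in the key coefficients. It remains nonzero modulo all large primes $\ell$. By the Schwartz--Zippel lemma, it vanishes at random keys with probability $O_N(1/\ell)$.
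\qed
\end{proof}

\subsection{Diffusion versus Security}

The results concern the number of rounds at a fixed block length. Salt coordinates, if present, are counted among the $N$ inputs. Since Proposition~\ref{prop:cone} covers all but $\varepsilon N$ inputs, the lower bound for full diffusion applies to the message coordinates alone whenever they form a fixed positive fraction of the block.

The constants in the error terms are large, and we do not propose parameters for small $N$. Nor does good diffusion imply security. A network is a linear map, so $N$ linearly independent inputs and their outputs determine it.

\appendix
\section{The Case of Random Permutations}

A secret permutation would ordinarily be chosen uniformly at random. This is far slower than the optimal choice.

\begin{proposition}[Random Permutations]
Let $P_0,\ldots,P_T$ be independent and uniform. With probability at least $1-2^T/N$, every choice of keys gives a network with $\Df(M)=1$ and $\Br(M)=2$.
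\end{proposition}

\begin{proof}
A wire at a position above $N/2$ affects no other wire in that round. The sets of wires at such positions in the $T$ rounds are independent uniform sets of size $\lceil N/2\rceil$. Let $X$ be the size of their intersection. Then $\mathbb EX\ge N2^{-T}$. The events that two given wires belong to the intersection have nonpositive covariance, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le2^T/N$. Any wire in the intersection gives a column of weight one.
\qed
\end{proof}

\end{document}
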